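# EXISTENCE AND STABILITY CRITERIA FOR AFFINE VARIATIONAL INEQUALITIES OVER PRODUCTS OF WEAKLY COMPACT CONVEX SETS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $A$ be a bounded linear operator from a finite product of real Banach spaces to its dual. We determine when the variational inequality governed by $x\mapsto Ax+b$ has a solution for every $b$ and every product of nonempty weakly compact convex sets. This happens if and only if each irreducible diagonal block of $A$ is column sufficient along weakly null sequences. For irreducible $A$, it is also equivalent to the closedness of the solution mapping under Mosco convergence, and to a blockwise form of C-pseudomonotonicity of all the mappings $A+b$.

*Mathematics subject classification (2020):* 47J20, 49J40, 90C33, 91A10.

*Keywords and phrases:* variational inequality over a product of sets; C-pseudomonotone mapping; column sufficient matrix; Mosco convergence.

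## 1. Introduction

In infinite dimensions, solutions of variational inequalities are usually obtained from a pseudomonotonicity hypothesis (see [6], [7], [13]). Hypotheses of the same kind allow one to pass to the limit when the constraints are perturbed (see [19], [14]). Over a product of sets they can be relaxed by giving a weight to each component (see [20], [15], [1]).

For products, Inoan [12] proved existence under C-pseudomonotonicity, a condition on the sum of the components. She proved the closedness of the solution mapping under a different condition, imposed on each component. We ask how far these conditions are from being necessary, and whether existence and closedness are really different properties.

We answer both questions for affine mappings in Banach spaces. Removing the sum from the hypothesis of C-pseudomonotonicity gives a weaker condition that still yields existence (Theorem 2). For a bounded linear operator, this condition, required for all constant terms, is equivalent to the closedness of the solution mapping (Theorem 4).

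Our main result is the converse of the existence theorem. Solvability for all constant terms and all products of weakly compact convex sets forces the same condition on each strongly connected component of the graph of interactions, and requires nothing else (Theorems 9 and 10). With one factor, the criterion is pseudomonotonicity in the sense of Brézis. With several factors it is weaker than C-pseudomonotonicity, even allowing constant weights, and an arbitrarily small coupling of rank one can destroy it.

Bilinear games are known to have equilibria on norm compact convex sets (see [4]), and there are games with separately continuous payoffs and no equilibrium (see [16]). We know of no earlier characterization of the systems that are solvable on all products of weakly compact convex sets. Our necessity results concern affine mappings only.

## 2. An existence result

Let $X_i$, $i\in I=\{1,\dots,n\}$, be nonzero real Banach spaces, and put $X=\prod X_i$, $X^*=\prod X_i^*$. Weak convergence is denoted by $\rightharpoonup$, and inequalities between vectors are coordinatewise. Given $F_i:X\to2^{X_i^*}$ and a product $K=\prod K_i$ of nonempty closed convex sets, the problem studied in [12] is:

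$$\text{find } x\in K \text{ such that }\ \sum_{i=1}^n\sup_{f_i\in F_i(x)}\langle f_i,y_i-x_i\rangle\ge0\quad\text{for all } y\in K.\tag{VI}$$

DEFINITION 1. The mapping $F=(F_1,\dots,F_n)$ is *blockwise C-pseudomonotone* if, for all $x,y\in X$ and every net $x^\alpha\rightharpoonup x$ contained in a weakly compact set, the inequalities

$$\sup_{f_i\in F_i(x^\alpha)}\langle f_i,(1-t)x_i+ty_i-x_i^\alpha\rangle\ge0\qquad(i\in I,\ t\in[0,1],\ \text{all }\alpha)\tag{1}$$

imply $\sum_i\sup_{f_i\in F_i(x)}\langle f_i,y_i-x_i\rangle\ge0$.

C-pseudomonotonicity [12, Definition 4] asks for the same conclusion when only the sum over $i$ of the left sides of (1) is nonnegative. It is therefore a stronger requirement. The next result is the blockwise version of [12, Theorem 6], proved by the classical finite-dimensional approximation (compare [7]).

THEOREM 2. *Assume that:*

*(a) $F$ is blockwise C-pseudomonotone;*

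*(b) there are a weakly compact set $E\subset X$ and $z^0\in K$ with $\sum_i\sup_{f_i\in F_i(x)}\langle f_i,z_i^0-x_i\rangle<0$ for all $x\in K\setminus E$;*

*(c) each $F_i$ has nonempty weak\* compact values and is weak\* upper semicontinuous on finite-dimensional subspaces of $X$.*

*Then (VI) has a solution.*

*Proof.* Let $P=\prod P_i\subset K$ be a product of polytopes containing $z^0$. Restrict the functionals in $F_i(x)$ to the span of $P_i$. By (c), the sum in (VI), considered on $P\times P$, is upper semicontinuous in $x$. It is convex in $y$ and vanishes for $y=x$. Ky Fan's minimax inequality [10] gives a solution $x^P$ of the problem on $P$.

Varying one component of $y$ at a time, we see that each of the $n$ terms is nonnegative for $x=x^P$ and $y\in P$. By (b), $x^P\in E$. Order the sets $P$ by inclusion and take a subnet of $(x^P)$ converging weakly to some $x\in K$. For every $y\in K$ we eventually have $x,y\in P$, and then (1) holds. By (a), $x$ solves (VI). □

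## 3. Behavior of the solution

From now on $A:X\to X^*$ is a bounded linear operator, written as $(Ax)_i=\sum_jA_{ij}x_j$. We call $K=\prod K_i$ *admissible* if every $K_i$ is nonempty, convex and weakly compact. For $b\in X^*$, the solution set of (VI) with $F=A+b$ is

$$S(b,K)=\{x\in K:\ \langle(Ax+b)_i,y_i-x_i\rangle\ge0\ \text{ for all } y_i\in K_i,\ i\in I\}.$$

We say that $A$ is *universally solvable* if $S(b,K)\ne\emptyset$ for all $b$ and all admissible $K$.

A real square matrix $M$ is *column sufficient* [8] if the inequalities $z_i(Mz)_i\le0$ for all $i$ imply $z_i(Mz)_i=0$ for all $i$. Related conditions for finite-dimensional products are discussed in [9, Section 3.5]. We need an asymptotic version. Put

$$q_i(u)=\langle(Au)_i,u_i\rangle,\qquad q=(q_1,\dots,q_n),$$

and let $W(A)\subset\mathbb R^n$ be the set of all limits $\lim_kq(u^k)$ along sequences $u^k\rightharpoonup0$.

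DEFINITION 3. The operator $A$ is *essentially column sufficient* if $d\in W(A)$ and $d\le0$ imply $d=0$.

Suppose that $x^k\rightharpoonup x$, $q(x^k-x)\to d$, and that $y^k\to y$, $b^k\to b$ in norm. Expanding the pairing gives

$$\langle(Ax^k+b^k)_i,y_i^k-x_i^k\rangle\to\langle(Ax+b)_i,y_i-x_i\rangle-d_i.\tag{2}$$

Sets $K^k$ converge to $K$ in the sense of Mosco when two conditions hold. Each point of $K$ is a norm limit of points $y^k\in K^k$, and each weak subsequential limit of points $y^k\in K^k$ lies in $K$.

THEOREM 4. *The following are equivalent:*

*(a) $A$ is essentially column sufficient;*

*(b) the solution mapping is closed: if $K^k,K$ are admissible, $K^k\to K$ in the sense of Mosco, $b^k\to b$, $x^k\in S(b^k,K^k)$ and $x^k\rightharpoonup x$, then $x\in S(b,K)$;*

*(c) $A+b$ is blockwise C-pseudomonotone for every $b\in X^*$.*

*These conditions imply that $A$ is universally solvable.*

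*Proof.* (a)⇒(b). We have $x\in K$, and we may assume $q(x^k-x)\to d$. For $y\in K$ choose $y^k\in K^k$ with $y^k\to y$. By (2),

$$\langle(Ax+b)_i,y_i-x_i\rangle\ge d_i\qquad(i\in I).$$

The choice $y=x$ gives $d\le0$. Hence $d=0$, and $x\in S(b,K)$.

(b)⇒(c). Let $x,y,x^\alpha$ be as in Definition 1. Every point in the weak closure of a relatively weakly compact subset of a Banach space is the weak limit of a sequence from that subset [18, Section 2.8]. So there is a sequence $x^k\rightharpoonup x$ consisting of terms of the net. By (1), $x^k\in S(b,K^k)$, where $K_i^k=\operatorname{co}\{x_i,y_i,x_i^k\}$. These sets converge in the sense of Mosco to $K=\prod[x_i,y_i]$. Thus $x\in S(b,K)$, which gives the required inequality.

(c)⇒(a). Let $u^k\rightharpoonup0$ and $q(u^k)\to d\le0$. Choose $b$ and $v$ with $\langle b_i,v_i\rangle=1$ for all $i$, and put $y_i=\frac12d_iv_i$. Uniformly for $t,\delta\in[0,1]$,

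$$\langle(A(u^k-\delta v)+b)_i,\ ty_i-u_i^k+\delta v_i\rangle\to-d_i+\left(\tfrac12td_i+\delta\right)(1-\delta q_i(v)).$$

The limit is at least $\delta/2$ when $\delta|q_i(v)|\le1/2$. Consequently, if $\delta_k\downarrow0$ slowly enough, a tail of the sequence $u^k-\delta_kv$ satisfies (1) with $x=0$. By (c), $\frac12\sum d_i\ge0$, so $d=0$.

The last assertion follows from Theorem 2 with $E=K$. □

## 4. A non-existence result

The *graph of $A$* has vertex set $I$ and an arc $j\to i$ whenever $i\ne j$ and $A_{ij}\ne0$. We call $A$ *irreducible* if this graph is strongly connected; this includes the case $n=1$. To reverse the last implication of Theorem 4 for irreducible operators, we need two lemmas on matrices and two on sequence spaces.

Principal submatrices are denoted by $M_S$, and the empty matrix has determinant $1$. Column sufficiency passes to principal submatrices and is preserved by adding a nonnegative diagonal matrix. It excludes negative real eigenvalues, so all principal minors of a column sufficient matrix are nonnegative.

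Let $Q$ be a matrix indexed by $J$, let $p\in J$, and put $J'=J\setminus\{p\}$. If $Q_{J'}$ is invertible, there is a unique vector $v(Q)$ with $v_p(Q)=1$ and $(Qv(Q))_i=0$ for $i\in J'$. We write

$$\kappa(Q)=(Qv(Q))_p=\det Q/\det Q_{J'}.$$

LEMMA 5. *Let $M$, indexed by $J$, fail to be column sufficient, while all its proper principal submatrices are column sufficient. Then there are $p\in J$, $R\subset J'$ and a diagonal matrix $D$, with $D_i>0$ on $R$ and $D_i=0$ elsewhere, such that $N=(M+D)_{J'}$ is invertible and column sufficient, and one of the following holds:*

*(I) $\kappa(M+D)<0$;*

*(II) $\det(M+\Lambda)=0$ for every diagonal $\Lambda$ supported in $R$, and $v_r(M+D)\ne0$ for some $r\in R$.*

*Proof.* The column sufficiency of $N$ is automatic. If $\det M<0$, take any $p$, $R=J'$, and $D_i=t$ on $R$ with $t>0$ small. Then $\det N>0$ and (I) holds.

Suppose that $\det M\ge0$, so that all principal minors of $M$ are nonnegative. Let $z$ violate column sufficiency. By minimality, no coordinate of such a vector is zero. Put $D_i=-(Mz)_i/z_i\ge0$ and $R=\{i:D_i>0\}$. Then $R\ne\emptyset$ and $(M+D)z=0$. For diagonal $\Lambda$ supported in $R$,

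$$\det(M+\Lambda)=\sum_{S\subset R}\Big(\prod_{i\in S}\Lambda_i\Big)\det M_{J\setminus S}.$$

This polynomial has nonnegative coefficients and vanishes at $D$. Hence it vanishes identically.

Fix $r\in R$. A vector in $\ker(M+D)$ with nonzero $r$-th coordinate violates the column sufficiency of $M$, and so has no zero coordinate. If the kernel had dimension at least two, it would contain some $z'\ne0$ with $z'_r=0$. A suitable $z-tz'$ would then contradict the previous sentence. So the kernel is spanned by $z$.

The adjugate of $M+D$ is therefore nonzero, and its columns are multiples of $z$. Let $p$ index a nonzero column. The diagonal entry of this column, $\det(M+D)_{J'}$, is nonzero. It equals the derivative of $\det(M+\Lambda)$ with respect to $\Lambda_p$ at $D$, so $p\notin R$. Finally $v(M+D)=z/z_p$, and (II) holds. □

LEMMA 6. *Let $N$ be invertible and column sufficient. There is $c_1\ge1$ such that $|z_j|\le c_1\|Nz+\sigma\|_1$ whenever the index $j$ and the vectors $z,\sigma,\mu$ satisfy*

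$$|\sigma_i|\le\mu_i\le\mu_j,\qquad \sigma_iz_i=\mu_i|z_i|\qquad\text{for all } i.\tag{3}$$

*Proof.* Assume first that $Nz+\sigma=0$. Then $z_i(Nz)_i=-\mu_i|z_i|\le0$ for all $i$, so $\mu_jz_j=0$. If $\mu_j=0$, then $\sigma=0$ and $z=0$. Thus $z_j=0$ in either case.

For fixed $j$, the triples satisfying (3) form a finite union of polyhedral cones. Indeed, for each $i$ the equality in (3) means that $z_i=0$, or that $z_i\ge0$ and $\sigma_i=\mu_i$, or that $z_i\le0$ and $\sigma_i=-\mu_i$.

Hoffman's bound [11] states that, for a polyhedral cone $P$ and a linear map $T$, there is $c$ with $\operatorname{dist}(w,P\cap\ker T)\le c\|Tw\|$ for all $w\in P$. Apply it to each of our cones, with $T(z,\sigma,\mu)=Nz+\sigma$. Since $z_j$ vanishes on $P\cap\ker T$, the estimate follows. □

Let $B(\rho)$ be the closed ball of radius $\rho$ in $\ell^1$, regarded also as a subset of $\ell^2$. The next lemma removes a stationary point by means of a bounded curve of infinite length. This idea is known from counterexamples to Rolle's theorem (see [3]). Here we need a Lipschitz gradient, an $\ell^1$ constraint, and robustness under diagonal perturbations.

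LEMMA 7. *There are a differentiable function $h:\ell^2\to\mathbb R$ with Lipschitz gradient and numbers $\delta_k>0$ with the following property. If $a\in[1,2]$ and $|a_k-a|\le\delta_k$ for all $k$, then no $\xi\in B(2)$ satisfies*

$$\langle\nabla h(\xi)+(a_k\xi_k)_k,\ \zeta-\xi\rangle\ge0\qquad\text{for all }\zeta\in B(2).\tag{4}$$

*Proof.* In this proof $\|\cdot\|$ is the norm of $\ell^2$.

*The curve.* Let $\psi(t)=\frac23\sin^2(\pi t/3)$ on $[0,3]$ and $\psi=0$ elsewhere. For $s\ge0$ put

$$\chi(s)=(\psi(k-s))_{k\ge1},\qquad\gamma(s)=(1-e^{-s})\chi(s).$$

Only the coordinates with $s<k<s+3$ are nonzero. Direct computation gives $\|\chi\|_1=1$, $\|\chi\|^2=1/2$ and $\|\chi'\|^2=2\pi^2/27$. It follows that

$$\langle\gamma(s),\gamma'(s)\rangle=\tfrac12(1-e^{-s})e^{-s},\qquad\|\gamma(s)\|\,\|\gamma'(s)\|\le1,\tag{5}$$

and that $\|\gamma'\|\ge c>0$. Moreover, $\gamma'$ has a Lipschitz constant $L_0$. Put $\varepsilon=c/L_0$. For $|t-s|\le\varepsilon$,

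$$\|\gamma(t)-\gamma(s)-(t-s)\gamma'(s)\|\le\tfrac{L_0}2(t-s)^2,\qquad\|\gamma(t)-\gamma(s)\|\ge\tfrac c2|t-s|.\tag{6}$$

The position and value of the first nonzero coordinate of $\chi(s)$ determine $s$, so $\chi$ is injective. Also, $\chi(s+1)$ is the shift of $\chi(s)$, and $\chi(s),\chi(t)$ have disjoint supports when $|t-s|\ge3$. By compactness there is $c'>0$ such that

$$\|\gamma(t)-\gamma(s)\|\ge\tfrac12(1-e^{-\varepsilon})\|\chi(t)-\chi(s)\|\ge c'\qquad(|t-s|\ge\varepsilon).\tag{7}$$

Put $c''=\max\{1,2L_0/c^2,1/c'\}$ and $r_0=1/(4c'')$. Choose $s_0>0$ with $\|\gamma(s_0)\|\le r_0/2$. Let $\Gamma=\gamma([s_0,\infty))$ and $U=\{\xi:\operatorname{dist}(\xi,\Gamma)<r_0\}$.

For $\xi\in U$, the parameters of a minimizing sequence are bounded by (7), so $\xi$ has a nearest point $\gamma(s)$ in $\Gamma$. At this point

$$\langle\gamma(s)-\xi,\gamma'(s)\rangle\ge0,\quad\text{with equality if } s>s_0.\tag{8}$$

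From (6)–(8) we obtain

$$\langle\xi-\gamma(s),\gamma(t)-\gamma(s)\rangle\le\tfrac14\|\gamma(t)-\gamma(s)\|^2\qquad(t\ge s_0).$$

Adding two such inequalities shows that the nearest point $P\xi$ is unique and that $\|P\xi-P\xi'\|\le2\|\xi-\xi'\|$ on $U$. Hence $\frac12\operatorname{dist}(\cdot,\Gamma)^2$ has the Lipschitz gradient $\xi-P\xi$ on $U$.

*The function.* Put $\eta=r_0^2/20$ and

$$V(\xi)=\tfrac12\operatorname{dist}(\xi,\Gamma)^2-\tfrac\eta2\|\xi\|^2.$$

Since $\|\xi\|\le1+\operatorname{dist}(\xi,\Gamma)$, we have $V>r_0^2/4$ outside $U$. Take a smooth nondecreasing $\omega:\mathbb R\to\mathbb R$ with $\omega'=4/\eta$ on $(-\infty,r_0^2/8]$ and $\omega'=0$ on $[r_0^2/4,\infty)$. Define

$$h=\omega\circ V,\qquad\delta_k=\tfrac\eta{16}(1-e^{-s_0})e^{-k}.$$

The gradient of $h$ vanishes on $\{V>r_0^2/4\}$. On the bounded set $U$ it equals $\omega'(V(\xi))((1-\eta)\xi-P\xi)$, which is Lipschitz there. These two open sets cover $\ell^2$, so $\nabla h$ is Lipschitz.

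*Absence of solutions.* Suppose that $\xi$ satisfies (4), and put $\beta=\omega'(V(\xi))$. If $\beta=0$, the choice $\zeta=0$ gives $\xi=0$. This is impossible, because $V(0)\le r_0^2/8$. Thus $\beta>0$ and $\xi\in U$.

Write $P\xi=\gamma(s)$ and $m_k=a_k+\beta(1-\eta)$. Since $0<\beta/m_k\le2$, the vector with coordinates $\zeta_k=\beta\gamma_k(s)/m_k$ belongs to $B(2)$. For this vector, (4) reads $-\sum m_k(\xi_k-\zeta_k)^2\ge0$. Hence $\xi=\zeta$, that is,

$$\gamma_k(s)-\xi_k=\nu_k\gamma_k(s),\qquad\nu_k=1-\beta/m_k\in[-1,1].$$

Put $\nu=1-\beta/(a+\beta(1-\eta))$. Then $|\nu_k-\nu|\le2\delta_k$. Since $\gamma_k(s)=0$ for $k\le s$, (5) gives

$$\langle\gamma(s)-\xi,\gamma'(s)\rangle=(\nu+\vartheta)\langle\gamma(s),\gamma'(s)\rangle\quad\text{with }|\vartheta|\le\eta/4.$$

By (8), $\nu\ge-\eta/4$.

If $s>s_0$, then (8) gives $|\nu|\le\eta/4$, so $\|\gamma(s)-\xi\|\le\eta/2\le r_0/2$. If $s=s_0$, then $\|\gamma(s)-\xi\|\le\|\gamma(s_0)\|\le r_0/2$. In both cases $V(\xi)\le r_0^2/8$. Therefore $\beta=4/\eta$ and

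$$\nu=\frac{a-4}{a-4+4/\eta}\le-\frac\eta2,$$

a contradiction. □

Put $\Delta=\{\xi\in B(1):\xi\ge0\}$ and $t_k=2^{-k}$.

LEMMA 8. *Let $\theta\ge1/2$, $s\in\mathbb R$ and $|\kappa_k|\le t_k^2/25$. Suppose that $\xi\in\Delta$ minimizes $\zeta\mapsto\sum g_k\zeta_k$ over $\Delta$, where $g_k=\theta t_k^2+st_k+\kappa_k\xi_k$. If $s\ge0$, then $\xi=0$. If $s<0$, then $\|\xi\|_2^2\ge1/2$.*

*Proof.* If $s\ge0$, all $g_k$ are positive, so $\xi=0$.

If $s<0$, then $g_k<0$ for large $k$, and $g_k\to0$. Hence $\sum\xi_k=1$, and $\xi$ is supported on the indices where $g_k$ is minimal. It suffices to show that there are at most two such indices. For $j<k<l$, write $t_k=\alpha t_j+(1-\alpha)t_l$, where $0<\alpha\le t_k/t_j$. Then

$$\alpha g_j+(1-\alpha)g_l-g_k\ge\theta(t_j-t_k)(t_k-t_l)-\tfrac3{25}t_jt_k\ge\left(\tfrac18-\tfrac3{25}\right)t_jt_k>0.$$

So $g_j,g_k,g_l$ cannot all be equal. □

THEOREM 9. *If $A$ is irreducible and is not essentially column sufficient, then $S(b,K)=\emptyset$ for some $b\in X^*$ and some admissible $K$.*

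The sets will force the sequence variables of the other components to depend linearly on those of one component $p$. In case (I) of Lemma 5, this component then faces the unsolvable problem of Lemma 7. In case (II), it acts as the switch described in Lemma 8, and a path in the graph of $A$ feeds the state of the switch back to it with the opposite sign.

*Proof.* *Step 1: the constants.* Let $u^k\rightharpoonup0$ and $q(u^k)\to d$, with $d\le0$ and $d\ne0$. After passing to a subsequence, all the limits $\lim_k\langle A_{ij}u_j^k,u_i^k\rangle$ exist. They form a matrix with row sums $d_i$, which is therefore not column sufficient. Let $M$, indexed by $J\subset I$, be a minimal principal submatrix that is not column sufficient.

Each $X_i$ with $i\in J$ is infinite-dimensional. Otherwise $u_i^k\to0$, so row and column $i$ of $M$ would vanish, contrary to minimality.

Take $p,R,D,N$, and in case (II) also $r$, from Lemma 5. Take $c_1$ from Lemma 6, with $c_1=1$ if $J'=\emptyset$. We use the matrix norm induced by $\|\cdot\|_1$, and put

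$$\rho=4c_1(\|M+D\|+1).$$

In case (I), take $h$ and $\delta_k$ from Lemma 7, and let $L\ge2$ be a Lipschitz constant of $\nabla h$. The function $\varphi=h+\frac L2\|\cdot\|_2^2$ is convex. Define $\theta_0>0$ by $L+\kappa(M+D)/\theta_0=3/2$. In case (II), put $\theta_0=1$ and $c_0=\min\{1,v_r(M+D)^2/8\}$.

Choose $\delta>0$ smaller than $1/(4nc_1)$, $\theta_0/2$ and all $D_i$ with $i\in R$. Let $\mathcal U$ be the closed ball of radius $\delta$ about $M+D$. Decreasing $\delta$, we may assume that for every $Q\in\mathcal U$ the matrix $Q_{J'}$ is invertible and

$$\begin{aligned}&1\le L+\kappa(Q)/\theta\le2\quad\text{whenever }|\theta-\theta_0|\le\delta&&\text{in case (I)},\\&v_r(Q)^2\ge4c_0&&\text{in case (II)}.\end{aligned}\tag{9}$$

By uniform continuity, choose $0<\varepsilon_k\le\delta/2$ such that $Q,Q'\in\mathcal U$ and $\|Q-Q'\|\le\varepsilon_k$ imply

$$|\kappa(Q)-\kappa(Q')|\le\begin{cases}\theta_0\delta_k/2&\text{in case (I)},\\ t_k^2/25&\text{in case (II)}.\end{cases}\tag{10}$$

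In case (II), fix a shortest path $r=i_0\to i_1\to\dots\to i_m=p$ in the graph of $A$. It may leave $J$. We have $m\ge1$, and $A_{i_li_{l'}}=0$ for $l'\le l-2$. In case (I) no path is used, and we put $m=0$.

*Step 2: the parameter sets.* We give the index $i\in I$ the following coordinates:

- a sequence $\xi_i=(\xi_i^k)_{k\ge1}\in\ell^1$, if $i\in J$;
- a scalar $\pi_i$, if $i\in R\cup\{p\}$;
- in case (II), a scalar $\tau_l$, if $i=i_l$ with $1\le l\le m$.

In case (II), $\tau_0$ is another name for $\pi_r$. Let $Z_i$ be the set of values of the coordinates of $i$ that satisfy the relevant constraints below:

$$\begin{aligned}
&\xi_i\in B(\rho)&&(i\in J'),\\
&\tfrac12\|\xi_i\|_2^2\le\pi_i\le\rho^2&&(i\in R),\\
&\xi_p\in B(2),\quad\varphi(\xi_p)\le\pi_p\le\sup\nolimits_{B(2)}\varphi&&\text{in case (I)},\\
&\xi_p\in\Delta,\quad\pi_p=\sum\nolimits_kt_k^2\xi_p^k,\quad\tau_m=\sum\nolimits_kt_k\xi_p^k&&\text{in case (II)},\\
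&0\le\tau_l\le1\quad(0<l<m)&&\text{in case (II)}.
\end{aligned}$$

For an index without coordinates, put $Z_i=\{0\}$. Each $Z_i$ is nonempty, convex and bounded. On bounded subsets of $\ell^1$, weak\* convergence implies weak convergence in $\ell^2$. Hence $\|\cdot\|_2^2$ and $\varphi$ are weak\* lower semicontinuous there, and each $Z_i$ is weak\* compact.

*Step 3: the scalar coordinates and the choice of $b$.* To each scalar coordinate $y$ of an index $i$ we attach a vector $e[y]\in X_i$. Given values of all the scalar coordinates, put

$$\bar x=\sum_yy\,e[y]\in X,\qquad g[y]=\langle(A\bar x+b)_i,e[y]\rangle.$$

We claim that the vectors and $b$ can be chosen so that, on all of $\prod Z_i$,

$$|g[\pi_i]-D_i|\le\delta/2\quad(i\in R),\qquad|g[\pi_p]-\theta_0|\le\delta.\tag{11}$$

In case (II), put $\alpha_l=-1$ for $l<m$ and $\alpha_m=1$. We then also require, for $1\le l\le m$,

$$\tau_{l-1}=0\ \Rightarrow\ \alpha_lg[\tau_l]<0,\qquad\tau_{l-1}\ge c_0\ \Rightarrow\ \alpha_lg[\tau_l]>0.\tag{12}$$

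In case (II), first choose $\hat e_l\in X_{i_l}$, $0\le l\le m$, with

$$\langle A_{i_li_{l-1}}\hat e_{l-1},\hat e_l\rangle=\alpha_l\qquad(1\le l\le m).$$

This is possible because the left sides are nonzero polynomials in $(\hat e_0,\dots,\hat e_m)$. We take a point where none of them vanishes and rescale $\hat e_1,\dots,\hat e_m$ in turn. For a small $\varepsilon>0$, put $e[\tau_l]=\varepsilon^{l+1}\hat e_l$ for $0\le l\le m$.

In both cases, attach to every remaining scalar coordinate $\varepsilon^{m+1}$ times a fixed nonzero vector. An index has at most two scalar coordinates, and it belongs to $J$ if it has two. We can therefore make the vectors belonging to each index linearly independent. By the Hahn–Banach theorem there is $b$ with

$$\langle b_i,e[\pi_i]\rangle=D_i\quad(i\in R),\qquad\langle b_p,e[\pi_p]\rangle=\theta_0,$$

$$\langle b_{i_l},e[\tau_l]\rangle=-\tfrac12\alpha_lc_0\varepsilon^{2l+1}\quad(1\le l\le m).$$

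The scalar coordinates are bounded independently of $\varepsilon$, so the differences in (11) are $O(\varepsilon^2)$. The coordinates $\tau_0,\dots,\tau_{l-2}$ do not contribute to $g[\tau_l]$, because the path is shortest. Every other coordinate except $\tau_{l-1}$ contributes $O(\varepsilon^{2l+2})$. Thus

$$g[\tau_l]=\alpha_l\varepsilon^{2l+1}\left(\tau_{l-1}-\tfrac12c_0+O(\varepsilon)\right).$$

Fixing $\varepsilon$ small enough proves the claim.

*Step 4: the sets $K_i$.* Call $x_i\in X_i$ and $x'_j\in X_j$ *orthogonal* if $\langle A_{ij}x'_j,x_i\rangle=\langle A_{ji}x_i,x'_j\rangle=0$; here $i=j$ is allowed. We construct weakly null sequences $(\tilde u_i^k)_k$ in $X_i$, for $i\in J$, such that:

- $\tilde u_i^k$ is orthogonal to every $e[y]$ and to every $\tilde u_j^l$ with $l\ne k$;
- $\langle b_i,\tilde u_i^k\rangle=0$;
- the matrices $M^k=(\langle A_{ij}\tilde u_j^k,\tilde u_i^k\rangle)_{i,j\in J}$ satisfy $\|M^k-M\|\le\varepsilon_k$.

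At stage $k$, the first two requirements (with $l<k$) confine $\tilde u_i^k$ to a closed subspace of finite codimension. The distance from a weakly null sequence to such a subspace tends to zero. So we can take $\tilde u_i^k$ in this subspace with $\|\tilde u_i^k-u_i^{n_k}\|\le1/k$, where $n_k>n_{k-1}$ does not depend on $i$. Taking $n_k$ large and the distances small gives the third requirement.

Let $T_i$ send the coordinates of $i$ to

$$\sum_k\xi_i^k\tilde u_i^k+\sum_yy\,e[y]\in X_i,$$

where $y$ runs over the scalar coordinates of $i$ and absent terms are omitted. This linear map is weak\*-to-weak continuous, because $\tilde u_i^k\rightharpoonup0$. Hence the sets $K_i=T_i(Z_i)$ form an admissible product $K$.

Suppose that $x\in S(b,K)$, and choose coordinates in $\prod Z_i$ representing $x$. Write $\xi^k=(\xi_i^k)_{i\in J}$. By orthogonality, the coordinates of $i$ minimize over $Z_i$ the linear function

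$$(\zeta,y')\mapsto\sum_k(M^k\xi^k)_i\,\zeta^k+\sum_yg[y]\,y',\tag{13}$$

whose coefficients are evaluated at the chosen coordinates.

*Step 5: the indices in $J'$.* Let $\Lambda$ be diagonal, with $\Lambda_i=g[\pi_i]>0$ for $i\in R$ and $\Lambda_i=0$ otherwise. By (11), $M+\Lambda$ and all the matrices $Q^k=M^k+\Lambda$ belong to $\mathcal U$.

For $i\in R$, minimality in (13) gives $\pi_i=\frac12\|\xi_i\|_2^2$. For every $i\in J'$, it shows that $\xi_i$ minimizes

$$\zeta\mapsto\tfrac12\Lambda_i\|\zeta\|_2^2+\sum_k(M^k\xi^k)_i\zeta^k$$

over $B(\rho)$. Put $\sigma_i^k=-(Q^k\xi^k)_i$ and $\mu_i=\sup_k|\sigma_i^k|$. The first-order condition says that $\sum_k\sigma_i^k\xi_i^k=\rho\mu_i$. Therefore $\sigma_i^k\xi_i^k=\mu_i|\xi_i^k|$ for every $k$, and $\|\xi_i\|_1=\rho$ if $\mu_i>0$.

Suppose that $\mu_j=\max_{i\in J'}\mu_i>0$. With $z^k=(\xi_i^k)_{i\in J'}$, Lemma 6 gives

$$|\xi_j^k|\le c_1\|Nz^k+\sigma^k\|_1\le c_1\delta\|z^k\|_1+c_1(\|M+D\|+1)|\xi_p^k|.$$

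Summing over $k$ yields $\rho\le c_1\delta n\rho+\rho/2\le3\rho/4$, which is false. Hence all $\sigma_i^k$ vanish. Since $\Lambda_p=0$, we conclude that

$$\xi^k=\xi_p^k\,v(Q^k),\qquad(M^k\xi^k)_p=\kappa_k\xi_p^k,\qquad\text{where }\kappa_k=\kappa(Q^k).\tag{14}$$

These relations are trivially true when $J'=\emptyset$.

*Step 6: the contradiction.* Put $\theta=g[\pi_p]$. By (11), $\theta\ge\theta_0/2$.

In case (I), (13) and (14) show that $\xi_p$ minimizes $\zeta\mapsto\theta\varphi(\zeta)+\sum_k\kappa_k\xi_p^k\zeta^k$ over $B(2)$. The first-order condition is (4), with $a_k=L+\kappa_k/\theta$. Put $a=L+\kappa(M+\Lambda)/\theta$. By (9) and (10), $a\in[1,2]$ and $|a_k-a|\le\delta_k$. This contradicts Lemma 7.

In case (II), $\kappa(M+\Lambda)=0$, so $|\kappa_k|\le t_k^2/25$ by (10). By (13) and (14), Lemma 8 applies to $\xi_p$ with $s=g[\tau_m]$. Also, for $0<l<m$, the number $\tau_l$ minimizes $t\mapsto g[\tau_l]\,t$ on $[0,1]$.

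If $s\ge0$, then $\xi_p=0$. By (14), $\xi_r=0$, and so $\tau_0=\pi_r=0$. Applying (12) successively gives $\tau_0=\dots=\tau_{m-1}=0$ and then $s<0$.

If $s<0$, then $\|\xi_p\|_2^2\ge1/2$. By (9) and (14), $\tau_0=\frac12\|\xi_r\|_2^2\ge c_0$. Applying (12) successively gives $\tau_l=1\ge c_0$ for $0<l<m$, and then $s>0$.

Both alternatives are contradictory, so $S(b,K)=\emptyset$. □

## 5. The characterization and its consequences

For $J\subset I$, let $A_J=(A_{ij})_{i,j\in J}$.

THEOREM 10. *Let $X$ be a finite product of nonzero real Banach spaces. A bounded linear operator $A:X\to X^*$ is universally solvable if and only if $A_J$ is essentially column sufficient for every strongly connected component $J$ of its graph.*

*If $A$ is irreducible, universal solvability is equivalent to each of the conditions (a), (b), (c) of Theorem 4.*

*Proof.* If some $A_J$ is not essentially column sufficient, apply Theorem 9 to it, and put $K_i=\{0\}$ and $b_i=0$ for $i\notin J$. The resulting problem has no solution.

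Conversely, order the components so that every arc between different components goes from an earlier one to a later one. Solve the inequalities in this order, using Theorem 4. The variables already found only change the constant term of the next problem.

The second assertion is the case of a single component. □

We next identify two situations in which positive weights, as used in [20], [15] and [1], are necessary. Call an operator $G:X_j\to X_i^*$ *negligible* if $\langle Gu^k,v^k\rangle\to0$ for all weakly null sequences $(u^k)$ in $X_j$ and $(v^k)$ in $X_i$. In reflexive spaces this means that $G$ is compact.

The set $W(A)$ is a convex cone; compare the convexity of the joint essential numerical range [17]. Indeed, $q(tu)=t^2q(u)$. Moreover, if $u^k,v^k\rightharpoonup0$, then $q(u^k+v^{n_k})-q(u^k)-q(v^{n_k})\to0$ when $n_k$ increases fast enough. This permits a separation argument of the kind used for matrices in [5].

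COROLLARY 11. *Suppose that the arcs $j\to i$ for which $A_{ij}$ is not negligible form a strongly connected graph on $I$. Then $A$ is universally solvable if and only if there are $w_1,\dots,w_n>0$ such that*

$$\liminf_k\sum_iw_iq_i(u^k)\ge0\qquad\text{whenever }u^k\rightharpoonup0.\tag{15}$$

By (2), condition (15) says that $x\mapsto(w_i(Ax)_i)_i$ is sequentially pseudomonotone in the sense of Brézis.

*Proof.* Condition (15) implies essential column sufficiency, so it is sufficient.

Conversely, let $A$ be universally solvable. By Theorem 10, the convex cone $W(A)$ misses the open negative orthant. Hence there is $w\ge0$, $w\ne0$, with $w\cdot d\ge0$ on $W(A)$. This gives (15), and it remains to show that no weight vanishes.

Otherwise there are $i,j$ with $w_j=0<w_i$ and $A_{ij}$ not negligible. Choose weakly null sequences with $\langle A_{ij}u_j^k,u_i^k\rangle\to1$ and $\langle A_{ii}u_i^k,u_i^k\rangle\to c$. Take the vectors whose only nonzero components are $u_i^k$ and $-tu_j^k$. The sum in (15) then tends to $w_i(c-t)$, which is negative for large $t$. □

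COROLLARY 12. *Let $A$ be irreducible, with every $A_{ii}$ negligible. Then $A$ is universally solvable if and only if there are $w_1,\dots,w_n>0$ such that $w_iA_{ij}+w_jA_{ji}^*|_{X_j}$ is negligible for all $i\ne j$.*

*Proof.* Such weights give $w\cdot d=0$ on $W(A)$, which implies essential column sufficiency.

Conversely, let $A$ be universally solvable. Represent $d\in W(A)$ by a sequence for which all the limits $M_{ij}=\lim_k\langle A_{ij}u_j^k,u_i^k\rangle$ exist. For each choice of signs $\epsilon\in\{-1,1\}^n$, the vector $(\sum_j\epsilon_i\epsilon_jM_{ij})_i$ belongs to $W(A)$. These vectors include $d$, and their sum is zero because $M_{ii}=0$. Hence $-d\in W(A)$, and $W(A)$ is a subspace.

By Theorem 10, this subspace meets $\mathbb R^n_+$ only at $0$. Separating it from the unit simplex gives a vector $w$ with positive coordinates that is orthogonal to $W(A)$. Applying this to sequences supported on $\{i,j\}$ proves the assertion. □

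When all $A_{ii}=0$, the set $S(b,K)$ consists of the Nash equilibria of the game with costs $\langle(Ax+b)_i,x_i\rangle$. In reflexive spaces, Corollary 12 thus says that an irreducible bilinear game has equilibria for all $b$ and all admissible $K$ exactly when its bilinear part is zero-sum up to positive weights and compact terms.

REMARK 13. Neither the graph in Theorem 10 nor the connectivity hypothesis in Corollary 11 can be dispensed with. Let $X_1=X_2=\ell^2$, with unit vectors $e_k$, and let $G:\ell^2\to\ell^2$ be compact.

First take $Ax=(x_2,Gx_1)$. The sequence $(-e_k,e_k)$ shows that $(-1,0)\in W(A)$. For $G=0$, the operator is universally solvable, but its solution mapping is not closed. For every $G\ne0$, even of rank one and of arbitrarily small norm, it is not universally solvable.

Next take $Ax=(x_2,x_2+Gx_1)$ with $G\ne0$. This operator is irreducible. It is essentially column sufficient, since $d_2\le0$ forces $u_2^k\to0$ and hence $d=0$. Given $w_1,w_2>0$, however, the sequence $u^k=(-te_k,e_k)$ gives $w\cdot d=w_2-tw_1<0$ for large $t$. For any $b$, put $F(x)=(w_i(Ax+b)_i)_i$, and choose $x,y$ with $w\cdot d<\langle F(x),y-x\rangle<0$. By (2), a tail of the sequence $x+u^k$ shows that $F$ is not C-pseudomonotone. Thus Theorems 2 and 4 apply to this system, whereas [12, Theorem 6] does not, for any choice of constant positive weights.

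REMARK 14. The criterion gives exact thresholds. Let $H$ be an infinite-dimensional Hilbert space, let $n\ge3$, and consider the cyclic system of metric projections

$$x_i=P_{K_i}(a_ix_{i-1}-b_i)\qquad(i\in I,\ x_0=x_n),$$

where $a_i\in\mathbb R$. It is solvable for all $b_i\in H$ and all nonempty bounded closed convex $K_i\subset H$ if and only if

$$-\sec^n(\pi/n)\le a_1a_2\cdots a_n\le1.$$

Indeed, the system is (VI) for $(Ax)_i=x_i-a_ix_{i-1}$. If some $a_i=0$, all components of the graph are singletons, and Theorem 10 gives solvability. Otherwise, rescaling the variables reduces the problem to $a_2=\dots=a_n=a>0$ and $a_1=\pm a$. Put $\phi=0$ for the plus sign and $\phi=\pi/n$ for the minus sign.

Then $A=\mathrm{Id}-aU$, where $U$ is given by an orthogonal matrix whose eigenvalues are the $n$-th roots of $\pm1$. So $A$ is monotone when $a\cos\phi\le1$. When $a\cos\phi>1$, take an orthonormal sequence $(e_k)$ and put

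$$u_j^k=\cos(j\phi)e_{2k}+\sin(j\phi)e_{2k+1}.$$

Then $q_j(u^k)=1-a\cos\phi<0$ for every $j$, and Theorem 9 applies.

The constant $\sec^n(\pi/n)$ is the one in the secant criterion for diagonal stability of cyclic matrices [2]. In finite dimensions the system above is always solvable, by Brouwer's theorem. In infinite dimensions the same constant decides existence.
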